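# Lower Bounds for Single-Machine Scheduling with Two-Dimensional Precedence Constraints

Claude

*Autonomous unpublished manuscript*

By results of Correa and Schulz and of Ambühl and Mastrolilli, one minimum cut computation suffices to minimize total weighted completion time on a single machine under two-dimensional precedence constraints. We show that several stronger properties of the series-parallel case do not extend to this class. We construct two-dimensional instances with $n$ jobs and $O(n^2)$-bit data in which the optimal value, as a function of the weight of a single job, has $2^{\Omega(n)}$ linear pieces. For series-parallel orders it has at most $n$. The same construction simulates Boolean circuits. Consequently, for data encoded in binary, it is $\mathsf P$-hard to compute an optimal sequence or its value. It is also $\mathsf{NP}$-complete to decide whether some weight from a given interval puts a job ahead of another given job in an optimal sequence. Finally, $(\min,+)$ dynamic programs need $2^{\Omega(n/\log n)}$ states if their derivations have polynomial size and their structure does not depend on the varying weight.

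*Key words:* scheduling; two-dimensional partial order; minimum cut; parametric complexity; sensitivity analysis; P-completeness

---

**1. Introduction.** Suppose that the $n$ jobs of a set $N$ are to be run one after another on a single machine. Job $j$ takes time $p_j>0$ and carries a weight $w_j\ge 0$. A sequence is feasible if it respects a given partial order $P$ on $N$. Its cost is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. Finding a cheapest feasible sequence is the problem $1|\text{prec}|\sum w_jC_j$, which is strongly NP-hard (Lawler [16], Lenstra and Rinnooy Kan [17]).

The classical tractable case is that of series-parallel orders. Lawler [16] solved it in $O(n\log n)$ time from a decomposition tree, building on work of Sidney [22]. Queyranne and Wang [21] described its polyhedron of completion time vectors, and Sunder and He [23] gave an NC algorithm. For the larger class of two-dimensional orders, Correa and Schulz [6] proved that the relaxation of Chudak and Hochbaum [5] is integral and amounts to a minimum weight closure problem. They conjectured that its integer version is exact for all orders. Ambühl and Mastrolilli [2] proved the conjecture, so the two-dimensional case reduces to a minimum cut problem on $O(n^2)$ nodes. Ambühl et al. [3] went on to approximate orders of bounded fractional dimension and showed that interval orders are NP-hard. Prot and Bellenguez-Morineau [20] survey these and other classes.

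It is natural to ask whether two-dimensional orders need the full power of minimum cuts. Maximum flow is $\mathsf P$-complete (Goldschlager et al. [10]), and parametric minimum cut problems can have exponentially many breakpoints (Carstensen [4]; see also Mulmuley [18] and Allman et al. [1]). Those results, however, choose the network and its capacities freely. The network of Correa and Schulz is determined by one permutation, and its node weights $p_jw_i-p_iw_j$ are entries of a matrix of rank at most two. One might therefore hope that two-dimensional orders behave much like series-parallel ones. We know of no earlier lower bound that rules this out.

We rule it out in four ways. The bounds use processing times and weights with polynomially many bits.

1. As the weight of one job grows, the optimal value can pass through $2^{\lfloor n/20\rfloor}$ linear pieces (Theorem 4.1). No order allows more than $2^{n-1}$ pieces, and no series-parallel order allows more than $n$.
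2. Computing an optimal sequence or the optimal value is $\mathsf P$-hard (Theorem 4.2). Thus the result of Sunder and He does not extend unless $\mathsf{NC}=\mathsf P$.
3. It is $\mathsf{NP}$-complete to decide whether some choice of one job's weight from an interval lets that job precede another given job in an optimal sequence (Theorem 4.3).
4. A $(\min,+)$ dynamic program with derivations of polynomial size needs $2^{\Omega(n/\log n)}$ states, even if it may depend arbitrarily on all data except one weight (Theorem 4.4).

Section 2 collects the facts we need and treats series-parallel orders. In §3.1 we introduce two-dimensional orders in which each of a number of light jobs chooses between two positions among heavy jobs. In §§3.2 and 3.3 we make these choices carry out a prescribed series of threshold tests. The lower bounds follow in §4.

Several ingredients have precedents. Representing a bit and its complement by separate monotone variables is standard in circuit complexity, and counters driven by a parameter underlie the exponential examples cited above. Karloff and Ruzzo [14] encoded circuits in greedy knapsack computations. Disser and Skutella [7] used an exponentially long run of a flow algorithm to decide an NP-hard question. Our contribution is to realize such computations in a two-dimensional scheduling instance, controlled by a single weight.

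**2. Definitions and preliminaries.** An order $P$ is *two-dimensional* if $P=L\cap L'$ for two linear orders $L$ and $L'$. Equivalently, the jobs can be drawn as points in the plane, no two on a horizontal or vertical line, so that $(i,j)\in P$ exactly when $i$ is smaller than $j$ in both coordinates. All our instances come with such a drawing.

We write $\rho_j:=w_j/p_j$ for the *ratio* of job $j$, and $p(Y)$ and $w(Y)$ for sums over a set $Y$. The bracket $[\mathcal E]$ is 1 if the statement $\mathcal E$ holds and 0 otherwise. Sequences have no idle time, so their cost is

$$\sum_j p_jw_j+\sum_{i\text{ before }j}p_iw_j. \tag{1}$$

Moving a job $x$ from directly before a block $Y$ to directly after it changes the cost by

$$w_x\,p(Y)-p_x\,w(Y). \tag{2}$$

Replacing every $w_j$ by $w_j+Kp_j$ adds the same amount to (1) for all sequences. We may therefore use negative weights in a construction and remove them afterwards.

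For a distinguished job $c$, let $V(w_c)$ be the optimal value when all data other than $w_c$ are fixed. The function $V$ is concave and piecewise linear. Each of its slopes is a possible value of $C_c$, so $V$ has at most $2^{n-1}$ pieces.

THEOREM 2.1 (CORREA AND SCHULZ [6, §3.4]; AMBÜHL AND MASTROLILLI [2]). *Let $P=L\cap L'$ and $w\ge0$. For $Z\subseteq L\setminus P$, define*

$$f(Z):=\operatorname{cost}(L)+\sum_{(i,j)\in Z}(p_jw_i-p_iw_j).$$

*There is a family $\mathcal Z$ of subsets of $L\setminus P$, independent of $p$ and $w$ and closed under union and intersection, with the following properties. It contains the set of pairs of $L$ reversed by any feasible sequence, and the minimum of $f$ over $\mathcal Z$ is the optimal value of the scheduling problem. The linear relaxations of Potts* [19] *and of Chudak and Hochbaum* [5] *have this value as well, and an optimal sequence can be found in polynomial time.*

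The following benchmark comes from the usual nesting argument for monotone parametric cuts (see Gallo et al. [8]).

PROPOSITION 2.1. *Let $P$ be series-parallel and $0\le\mu<\mu'$. A job that precedes $c$ in some optimal sequence for $w_c=\mu'$ precedes $c$ in every optimal sequence for $w_c=\mu$. In particular, $V$ has at most $n$ pieces.*

PROOF. Build $L$ by concatenation along a decomposition tree. In each parallel composition involving $c$, put the part containing $c$ first. Reversing the order of the parts in every parallel composition gives a linear order $L'$ with $P=L\cap L'$. In $L$, job $c$ precedes all jobs incomparable to it. The coefficient of $w_c$ in $f(Z)$ is therefore a constant plus $p(D(Z))$, where $D(Z):=\{j:(c,j)\in Z\}$.

Let $Z$ and $Z'$ come from optimal sequences for $\mu$ and $\mu'$. By Theorem 2.1,

$$0\le f_\mu(Z\cup Z')+f_{\mu'}(Z\cap Z')-f_\mu(Z)-f_{\mu'}(Z')=(\mu-\mu')\,p\big(D(Z')\setminus D(Z)\big).$$

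Hence $D(Z')\subseteq D(Z)$. A chain of subsets of $N\setminus\{c\}$ has at most $n$ members. □

The proof works because all jobs incomparable to $c$ can be drawn on the same side of it. Our instances make use of both sides.

**3. A family of two-dimensional instances.** The goal of this section is the following theorem. It says that an optimal sequence can be made to perform two interleaved series of threshold tests, each of which reads a weighted sum of the earlier outcomes of the other.

THEOREM 3.1. *Let $a_1,\dots,a_m$ and $\Lambda$ be positive integers, let $0\le k\le m$, and let $\theta_i^+,\theta_i^-$ be multiples of $1/4$ for $i=1,\dots,m$. Let $M$ be the least power of two that is at least $\sum_i a_i$, $\Lambda$, all $|\theta_i^\pm|$, and a sufficiently large absolute constant. In logarithmic space one can construct a two-dimensional instance with fewer than $20m$ jobs, among them jobs $c$ and $T_i^\pm$, with the following properties.*

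(i) *The weight of $c$ is $\alpha+\beta\lambda$, where $\lambda$ is a parameter. The numbers $\alpha$ and $\beta$, all other weights, and all processing times are positive integers with $O(m\log M)$ bits.*

(ii) *Take any real $\lambda\in[0,\Lambda]$ and any optimal sequence. Define*

$$b_i^+:=[T_i^+\text{ follows }c],\qquad b_i^-:=[T_i^-\text{ precedes }c],$$

$$F_i^\sigma:=\sigma\lambda\,[i\le k]+\sum_{j<i}a_jb_j^{-\sigma}-\theta_i^\sigma\qquad(\sigma\in\{+,-\}).$$

*Then, for all $i$ and $\sigma$,*

$$F_i^\sigma\ge\tfrac14\ \Longrightarrow\ b_i^\sigma=1,\qquad F_i^\sigma\le-\tfrac14\ \Longrightarrow\ b_i^\sigma=0. \tag{3}$$

**3.1. Windows.** We start with a set of *light* jobs. Each light job $x$ has a *window* $[l_x,r_x]$ with integers $l_x<r_x$, and a *side*, which is 1 or 2. We require the following.

- (W1) Two windows on the same side are disjoint, or one lies in the interior of the other.
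- (W2) If two windows have a common endpoint, then it is the left endpoint of both or the right endpoint of both.

A common endpoint is called *shared*. By (W1), it is an endpoint of exactly two windows, one on each side.

Let $\Gamma$ consist of all endpoints, together with $t-\frac12$ and $t+\frac12$ for each shared endpoint $t$. The elements of $\Gamma$ are the *slots*. Put $h(t):=t^2$ if $t$ is an integer and $h(t):=t^2-\frac14$ otherwise. Fix a large number $H$. For every two consecutive slots $s<t$, create a *heavy* job with

$$\text{processing time }H(t-s),\qquad\text{weight }H\big(h(t)-h(s)\big).$$

The two heavy jobs adjacent to a shared endpoint $t$ both have processing time $H/2$ and weight $Ht$. We call them the *twins* at $t$.

The precedence constraints are given by the following points.

- A light job $x$ is drawn at $(l_x,r_x)$ if it is on side 1, and at $(r_x,l_x)$ if it is on side 2.
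- The twins at $t$ are drawn at $(t-\frac14,t+\frac14)$ and $(t+\frac14,t-\frac14)$.
- Any other heavy job, lying between slots $s$ and $t$, is drawn at $(\frac{s+t}2,\frac{s+t}2)$.

By (W1) and (W2), no two points agree in a coordinate. The resulting order is therefore two-dimensional.

Every feasible sequence runs the heavy jobs in the order of their slots, except that the two twins of a pair may be exchanged. Twins have identical data, so exchanging their positions does not affect the cost. We say that a light job is *in slot* $t$ if the number of heavy jobs before it equals the number of slots smaller than $t$. A *placement* is an injective map $\varphi$ on the light jobs with $\varphi(x)\in\{l_x,r_x\}$ for all $x$.

LEMMA 3.1. *In a feasible sequence, each light job is in a slot of its window, and the two jobs with a shared endpoint $t$ are not both in slot $t$. Conversely, each placement is realized by a feasible sequence, which is unique up to exchanges of twins.*

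PROOF. If $l_x$ is not shared, the heavy predecessors of $x$ are the heavy jobs to the left of $l_x$. If $l_x=t$ is shared, they are the heavy jobs to the left of $t-\frac12$ and exactly one twin at $t$. In both cases their number equals the number of slots below $l_x$, so the slot of $x$ is at least $l_x$.

The two jobs with shared left endpoint $t$ are on different sides and hence have different twins as predecessors. Each can be in slot $t$ only if its own twin comes first, so they cannot both be there. Right endpoints are symmetric.

For the converse, insert each light job $x$ into slot $\varphi(x)$. At most one job enters each shared endpoint, and we order the twins there as that job requires. All constraints involving a heavy job now hold. It remains to note that $(x,y)\in P$ for light jobs $x,y$ implies $r_x<l_y$. On different sides this is read off from the coordinates. On the same side we have $l_x<l_y$ and $r_x<r_y$, so the windows are disjoint by (W1). □

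We give light job $x$ the ratio

$$\rho_x:=l_x+r_x+\gamma_x/H, \tag{4}$$

where the *bias* $\gamma_x$ is still to be chosen. The two-dimensional Gantt charts of Goemans and Williamson [9] explain this choice. The cumulative time and weight of the heavy jobs trace out a parabola, and $l_x+r_x$ is the slope of its chord over the window of $x$. As far as the heavy jobs are concerned, $x$ is thus nearly indifferent between its two endpoints and strongly prefers them to all slots in between.

**3.2. The construction.** From now on $O(\cdot)$ hides absolute constants only, and $M$ is large compared with these constants. We allow any real $\lambda$ with $|\lambda|\le M$. Note that $m\le M$. Put

$$A:=\sum_ia_i,\qquad Q:=M^4,\qquad H:=Q^{2m+3},\qquad g_i:=\begin{cases}5&\text{if }i\le k,\\ M^2+1&\text{if }i>k.\end{cases}$$

For each $i$ we create a *test* $T_i^+$, a *relay* $R_i^+$, and a *store* $S_i^+$:

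| $x$ | side | $l_x$ | $r_x$ | $p_x$ | $\gamma_x$ |
|---|---|---|---|---|---|
| $T_i^+$ | 1 | $-(g_i-2)Q-i$ | $Q+2i$ | $Q^{1-2i}$ | $\dfrac{g_i\theta_i^++(g_i-6)A}{g_i-1}$ |
| $R_i^+$ | 2 | $-(g_i-2)Q-i$ | $-2Q+2i+1$ | $Q^{-2i}$ | $3M$ |
| $S_i^+$ | 1 | $-2Q+2i$ | $-Q-2i-1$ | $a_i$ | $-Q^{-2i}$ |

We also create their mirror images $T_i^-,R_i^-,S_i^-$. The mirror image of $x$ has window $[-r_x,-l_x]$, lies on the other side, and has processing time $p_x$. Its bias is $-\gamma_x$, with $\theta_i^-$ in place of $\theta_i^+$.

We check (W1) on side 1; side 2 is its reflection. The windows of the $T_i^+$ grow strictly at both ends as $i$ increases, and so do those of the $R_i^-$. The windows of the $S_i^+$ shrink strictly at both ends and lie in the interior of the window of $T_1^+$. The windows of the $R_i^-$ lie to the right of all other windows on this side. The only shared endpoints are the left endpoint of $T_i^+$ and $R_i^+$ and the right endpoint of $T_i^-$ and $R_i^-$. Hence (W2) holds too.

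There are $6m$ light jobs, $10m$ distinct endpoints, and at most $4m$ further slots. The instance therefore has fewer than $20m$ jobs.

Let $c$ be the heavy job between the consecutive slots $-Q-2$ and $Q+2$. It is not a twin, and §3.1 gives it weight 0. We change its weight to $5Q\lambda$. Only the windows of the tests contain $c$.

All biases are $O(M)$, and all slots and ratios are $O(M^2Q)$. The light jobs have total processing time $O(M)$. Up to additive errors of $O(M)$, the ratios and window lengths are as follows; mirror images have the opposite ratios.

| $x$ | $T_i^+$ | $R_i^+$ | $S_i^+$ |
|---|---|---|---|
| $\rho_x$ | $(3-g_i)Q$ | $-g_iQ$ | $-3Q$ |
| $r_x-l_x$ | $(g_i-1)Q$ | $(g_i-4)Q$ | $Q$ |

**3.3. Optimal sequences.**

LEMMA 3.2. *Every optimal sequence realizes a placement.*

PROOF. Let $t_x$ be the slot of light job $x$ in a feasible sequence. The pairs of heavy jobs contribute a constant to (1). The pairs formed by $x$ and a heavy job contribute a constant plus

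$$Hw_xt_x-Hp_xh(t_x)+5Q\lambda\,p_x[t_x<0].$$

Substituting (4), we can write the cost as

$$\text{constant}+H\sum_xp_x\Big((t_x-l_x)(r_x-t_x)+t_x^2-h(t_x)\Big)+E.$$

Here $E$ collects the terms $p_x\gamma_xt_x$, the terms $5Q\lambda p_x[t_x<0]$, and the pairs of light jobs. The bounds in §3.2 give $|E|=O(M^4Q)=O(Q^2)$.

The expression in large parentheses vanishes at both endpoints and is at least $1/4$ at every other slot of the window. A job in an interior slot thus contributes at least $HQ^{-2m}/4=Q^3/4$. A placement exists, since every job can be put at an unshared endpoint, and by Lemma 3.1 it gives a cheaper sequence. So all light jobs of an optimal sequence are at endpoints. By Lemma 3.1 again, these endpoints are distinct. □

Consider a placement $\varphi$ and a light job $x$ such that no other job occupies $l_x$ or $r_x$. By (2) and (4), the cost with $x$ at $r_x$ minus the cost with $x$ at $l_x$ equals $p_x\Delta_x$, where

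$$\Delta_x=\gamma_x(r_x-l_x)-5Q\lambda\,[l_x<0<r_x]+\sum_{y:\ l_x<\varphi(y)<r_x}p_y(\rho_x-\rho_y). \tag{5}$$

Tests and relays have total processing time $O(1/Q)$. Together they contribute $O(M^2)$ to the sum in (5).

Call a job with superscript $+$ *active* if it is at its right endpoint. Call a job with superscript $-$ *active* if it is at its left endpoint. Then $b_i^\sigma=1$ exactly when $T_i^\sigma$ is active. Reflecting all slots and negating all ratios, all biases, and $\lambda$ negates (5). It therefore suffices to treat the superscript $+$ in the next two proofs.

LEMMA 3.3. *In an optimal placement, $T_i^\sigma$ is active if and only if $R_i^\sigma$ is inactive, and this holds if and only if $S_i^\sigma$ is active.*

PROOF. If $T_i^+$ is inactive, it occupies the shared endpoint, so $R_i^+$ is active. Suppose that $T_i^+$ is active. Then both endpoints are available to $x=R_i^+$. The stores placed inside the window of $x$ are the inactive $S_j^+$ with $j\le i$. Let $A'\in[0,M]$ be their total processing time. By (5),

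$$\Delta_x=3M(g_i-4)Q-(g_i-3)QA'+O(M^2).$$

Since $g_i-3\le2(g_i-4)$, this gives

$$0<\Delta_{R_i^+}=O(M^3Q). \tag{6}$$

Hence $R_i^+$ is inactive.

Now let $x=S_i^+$. Neither of its endpoints is shared. The jobs placed inside its window are

- the stores $S_j^+$ with $j>i$,
- the active relays $R_j^+$ with $j\ge i$, and
- the active tests $T_j^-$ with $j>i$.

All stores $S_j^+$ have the same sum of endpoints, namely $-3Q-1$. By (4), they contribute only $O(M/H)$ to (5). The listed relays and tests other than $R_i^+$ have total processing time $O(Q^{-2i-1})$ and contribute $O(M^2Q^{-2i})$. Therefore,

$$Q^{2i}\Delta_x=-Q+(g_i-3)Q\,[R_i^+\text{ is active}]+O(M^2).$$

As $g_i-3\ge2$, this is positive if $R_i^+$ is active and negative otherwise. So $S_i^+$ is active exactly when $R_i^+$ is inactive. □

PROOF OF THEOREM 3.1. Fix an optimal placement and let $x=T_i^+$. The stores placed inside the window of $x$ are all the $S_j^+$ and the active $S_j^-$ with $j<i$. By Lemma 3.3, $S_j^-$ is active exactly when $b_j^-=1$. The right-hand side of (5) is thus

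$$\begin{aligned}\Delta_x&=\gamma_x(g_i-1)Q-5Q\lambda+(6-g_i)QA-g_iQ\sum_{j<i}a_jb_j^-+O(M^2)\\ &=-g_iQ\Big(\frac{5\lambda}{g_i}+\sum_{j<i}a_jb_j^--\theta_i^+\Big)+O(M^2)\\ &=-g_iQ\big(F_i^++O(1/M)\big).\end{aligned}\tag{7}$$

In the last step we used that $5\lambda/g_i$ equals $\lambda$ for $i\le k$ and is $O(1/M)$ for $i>k$. The estimate holds wherever the tests and relays are placed.

Suppose that $F_i^+\ge\frac14$ and $x$ is inactive. Its right endpoint is free, and by (7) moving it there lowers the cost. This is a contradiction.

Suppose that $F_i^+\le-\frac14$ and $x$ is active. First move $R_i^+$ to its right endpoint. By (6), the cost rises by $O(M^3)\,Q^{1-2i}$. The left endpoint of $x$ is now free. By (7), moving $x$ there lowers the cost by at least $Q\cdot Q^{1-2i}$. Since $Q=M^4$, the two moves together lower the cost, again a contradiction. This proves (3).

To obtain (i), add $Q^2p_j$ to every weight $w_j$, which makes all weights positive. Then multiply all processing times and weights by $Q^{4m+3}$. This clears all denominators because $4(g_i-1)$ divides $Q$. Neither step changes the optimal sequences, and the resulting numbers have $O(m\log M)$ bits. The construction needs only the sum $A$, comparisons, binary shifts, and a constant number of additions and multiplications per job. It can therefore be carried out in logarithmic space. □

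**4. Lower bounds.** We first choose the thresholds in Theorem 3.1 so that the tests pack a knapsack greedily. All four lower bounds come from this special case.

**4.1. Greedy packing.** Let $U$ be a nonnegative integer. Put $\kappa_i:=\lambda$ for $i\le k$ and $\kappa_i:=U$ for $i>k$. The *greedy rule* accepts item $i$ if it still fits into capacity $\kappa_i$:

$$e_i=\Big[a_i+\sum_{j<i}a_je_j\le\kappa_i\Big]. \tag{8}$$

We apply Theorem 3.1 with

$$\theta_i^+:=\sum_{j\le i}a_j-U[i>k]-\tfrac14,\qquad\theta_i^-:=U[i>k]-a_i+\tfrac34.$$

Then

$$F_i^+=\kappa_i-a_i-\sum_{j<i}a_j(1-b_j^-)+\tfrac14,\qquad F_i^-=a_i+\sum_{j<i}a_jb_j^+-\kappa_i-\tfrac34. \tag{9}$$

LEMMA 4.1. *Let $\lambda\in[0,\Lambda]$, and let $b^\pm$ be the bits of an optimal sequence.*

(i) *If $\lambda$ is an integer and $e$ is defined by* (8), *then $b_i^+=e_i$ and $b_i^-=1-e_i$ for all $i$.*

(ii) *For arbitrary $\lambda$, put $e_i:=b_i^+$ for $i\le k$ and define $e_i$ by* (8) *for $i>k$. Then $b_i^+\le e_i$ and $b_i^-\le1-e_i$ for all $i$.*

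PROOF. We use induction on $i$ and write $y_i:=\kappa_i-a_i-\sum_{j<i}a_je_j$.

In (i), the induction hypothesis and (9) give $F_i^+=y_i+\frac14$ and $F_i^-=-y_i-\frac34$. The number $y_i$ is an integer. It is at least 0 if $e_i=1$ and at most $-1$ if $e_i=0$. In either case, (3) gives the claim.

In (ii), first let $i\le k$. Then

$$F_i^++F_i^-=\sum_{j<i}a_j(b_j^++b_j^--1)-\tfrac12\le-\tfrac12.$$

One of the two terms on the left is at most $-\frac14$, so $b_i^++b_i^-\le1$, as required. For $i>k$, the number $y_i$ is an integer, and the induction hypothesis gives $F_i^+\le y_i+\frac14$ and $F_i^-\le-y_i-\frac34$. By (3), $e_i=0$ forces $b_i^+=0$, and $e_i=1$ forces $b_i^-=0$. □

**4.2. The number of breakpoints.**

THEOREM 4.1. *For every $n\ge20$, there is a two-dimensional instance with $n$ jobs, positive integer data of $O(n^2)$ bits each, and a job $c$ such that $V(w_c)$ has at least $2^{\lfloor n/20\rfloor}$ linear pieces on $w_c>0$.*

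PROOF. Take $m=k=\lfloor n/20\rfloor$, $a_i=2^{m-i}$, $U=0$, and $\Lambda=2^m$. To reach exactly $n$ jobs, append a chain of jobs with unit data that succeed all others. For $\lambda\in\{0,\dots,2^m-1\}$, rule (8) produces the binary digits of $\lambda$. By Lemma 4.1(i), no sequence is optimal for two of these values.

Suppose that $V$ were affine between the weights corresponding to two consecutive values. A sequence that is optimal at an interior point would then be optimal at both ends, which is impossible. Each of these $2^m-1$ open intervals therefore contains a breakpoint. □

In polyhedral terms, the convex hull of the completion time vectors of feasible sequences has a planar projection with $2^{\Omega(n)}$ vertices, and one coordinate of the projection is simply $C_c$. Large numbers are unavoidable in Theorem 4.1, because $V$ has at most $p(N)$ pieces when processing times are integers.

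**4.3. Parallel complexity and sensitivity analysis.** Consider a Boolean circuit with nodes $1,\dots,q$. Nodes $1,\dots,k$ are the inputs. Every other node is a NOR gate with exactly two incoming wires from earlier nodes, possibly from the same one. Node $q$ is the output. Evaluating such circuits is $\mathsf P$-complete under logspace reductions (see Greenlaw et al. [11]), and deciding their satisfiability is $\mathsf{NP}$-complete.

We encode the circuit in ternary digits, following the idea of Karloff and Ruzzo [14]. Put $u_v:=3^{q-v}$, $U:=\Lambda:=3^q-1$, and $m:=k+2q$. Let $a_i:=u_i$ for $i\le k$. For each node $v$, let

$$a_{k+2v-1}:=2u_v+\sum_{\text{wires }v\to v'}u_{v'},\qquad a_{k+2v}:=u_v.$$

LEMMA 4.2. *Choose $e_1,\dots,e_k\in\{0,1\}$ arbitrarily, and define $e_i$ by* (8) *for $i>k$. Then $e_{k+2v-1}$ is the value of node $v$ on input $(1-e_1,\dots,1-e_k)$.*

PROOF. We show along the way that the unused part of the capacity $U$, just before item $k+2v-1$, equals $\sum_{v'\ge v}d_{v'}u_{v'}$. Here $d_{v'}=2-e_{v'}$ if $v'$ is an input. If $v'$ is a gate, then $d_{v'}$ is 2 minus the number of wires entering $v'$ from true nodes smaller than $v$. The assertion holds for $v=1$, because all $q$ ternary digits of $U$ equal 2.

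Assume it for $v$. All digits lie in $\{0,1,2\}$, so the terms with $v'>v$ sum to less than $u_v$. Moreover, $d_v=2$ exactly when node $v$ is true.

If $d_v=2$, then item $k+2v-1$ fits, because each later digit $d_{v'}$ is at least the number of wires from $v$ to $v'$. Accepting the item leaves the amount asserted for $v+1$. This amount is less than $u_v$, so item $k+2v$ is rejected.

If $d_v\le1$, the unused capacity is less than $2u_v$, so item $k+2v-1$ is rejected. Item $k+2v$ is accepted exactly when $d_v=1$. Again the amount asserted for $v+1$ remains. □

Let $T:=T^+_{k+2q-1}$ be the test that belongs to the output node. For an input $\xi\in\{0,1\}^k$, put

$$\lambda(\xi):=\sum_{i\le k}(1-\xi_i)u_i\in[0,\Lambda].$$

Each $u_i$ exceeds the sum of the later ones, so for $\lambda=\lambda(\xi)$ rule (8) gives $e_i=1-\xi_i$ for all $i\le k$. Lemmas 4.1(i) and 4.2 now show that in every optimal sequence for $\lambda=\lambda(\xi)$,

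$$c\text{ precedes }T\iff\text{the circuit accepts }\xi. \tag{10}$$

THEOREM 4.2. *The following problem is $\mathsf P$-complete under logspace reductions: given a two-dimensional instance with integer data in binary, a job $j$, and a number $d$, decide whether some optimal sequence has $C_j\le d$. Unless $\mathsf{NC}=\mathsf P$, no NC algorithm computes an optimal sequence for such instances. The same holds for the optimal value and for the values of the relaxations of Potts and of Chudak and Hochbaum.*

PROOF. Let $K>p(N)$ be a power of two. Multiply all weights by $K$ and add 1 to $w_j$. If the old optimal value is OPT, the new one is

$$K\cdot\text{OPT}+\min\{C_j:\text{the sequence is optimal for the old weights}\}. \tag{11}$$

By Theorem 2.1, the problem lies in $\mathsf P$.

For hardness, take a circuit and an input $\xi$, and build the instance above with $\lambda=\lambda(\xi)$. Let $j:=T$, and let $d$ be the total processing time of $c$ and the heavy jobs before it. Job $c$ is longer than all light jobs together, so $C_T\le d$ exactly when $T$ precedes $c$. By (10), the answer is yes exactly when the circuit rejects $\xi$. This proves hardness, since $\mathsf P$ is closed under complement.

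By (10), any optimal sequence reveals the value of the circuit. The low-order bits of the optimal value (11) reveal it too. By Theorem 2.1, both relaxations have this same value. □

The binary encoding matters. With polynomially bounded integer data and a given drawing, the minimum cut has small capacities, and its value can be computed in randomized NC (Karp et al. [15]). Note also that our reduction reads the digits of the optimal value. We do not claim that merely comparing this value with a given bound is $\mathsf P$-hard.

For series-parallel orders, Proposition 2.1 shows that a job never falls behind another job when its own weight increases. To learn whether it can get ahead, one only has to try the largest permitted weight. Two-dimensional orders are very different.

THEOREM 4.3. *The following problem is $\mathsf{NP}$-complete: given a two-dimensional instance with integer data in binary, jobs $c$ and $j$, and a closed interval $I$ with nonnegative integer endpoints, decide whether there is a real weight $w_c\in I$ for which $c$ precedes $j$ in some optimal sequence.*

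PROOF. The weights in $I$ for which a fixed sequence is optimal form a closed interval, possibly empty. Each endpoint of this interval is an endpoint of $I$ or a point where the cost functions of two sequences cross, so it has polynomial encoding length. A sequence together with such a weight is a certificate, and it can be checked by Theorem 2.1.

For hardness, build the instance above from a circuit, and let $j:=T$ and $I:=[\alpha,\alpha+\beta\Lambda]$. If the circuit is satisfiable, the answer is yes by (10). Conversely, suppose that $c$ precedes $T$ in an optimal sequence for some real $\lambda\in[0,\Lambda]$. Then $b^+_{k+2q-1}=1$, so the vector $e$ of Lemma 4.1(ii) has $e_{k+2q-1}=1$. By Lemma 4.2, the circuit accepts $(1-e_1,\dots,1-e_k)$. □

**4.4. Dynamic programs.** Fix an instance and a job $c$. A *$(\min,+)$ dynamic program* is a list of $s$ states, each of which is one of the following:

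- an arbitrary affine function of $w_c$,
- the sum of two earlier states, or
- the minimum of any nonempty set of earlier states.

The last state must equal $V(w_c)$ for all $w_c\ge0$. The program may depend in any way on the order, the processing times, and the other weights.

A *derivation* of a state is a rooted tree obtained by expanding both terms of every sum and one alternative of every minimum. Its value is the sum of the affine functions at its leaves, and its size is its number of nodes. Each state is the minimum of the values of its derivations. The standard recursion over initial sets fits this model, as do recursions that repeatedly split a set of jobs into two parts. Their derivations have size $O(n)$.

The next lemma combines the halving argument of Gusfield [12] with the tree splitting used in depth reduction (Valiant et al. [24]). Hrubeš and Yehudayoff [13] relate planar projections to monotone computation in the same spirit. We include a proof for our model.

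LEMMA 4.3. *If all derivations of the last state have size at most $D$, where $D\ge2$, then that state has at most $(2sD)^{O(\log D)}$ linear pieces.*

PROOF. The sum or minimum of concave piecewise linear functions has at most as many pieces as these functions have together.

We also allow derivations with one *hole*, which is an unexpanded leaf of value 0 that does not count toward the size. The *type* of a derivation consists of its root state, the state at its hole if there is one, and its size. For each type that occurs, consider the minimum of the values of all derivations of that type. Let $B(d)$ be the largest number of pieces of such a function over the types of size at most $d$. Then $B(0)=1$.

Take a derivation of size $d\ge1$ without a hole. Choose a deepest node whose subtree has size greater than $d/2$. Removing this node leaves an upper part with a hole and at most two lower parts, each of size at most $d/2$.

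If the derivation has a hole, choose instead the deepest such node on the path from the root to the hole. The upper part and the lower part containing the hole have size at most $d/2$. The other lower part, if there is one, has no hole, and we split it as before.

In both cases we obtain at most two removed nodes and at most five parts. Each part has size at most $d/2$ and at most one hole. There are $(2sd)^{O(1)}$ possibilities for the states of the removed nodes, the types of the parts, and the way they are joined. Once these are fixed, the parts can be chosen independently. The function of the original type is therefore a minimum of $(2sd)^{O(1)}$ sums, each consisting of an affine term and at most five functions of types of size at most $d/2$. Hence

$$B(d)\le(2sd)^{O(1)}B(\lfloor d/2\rfloor).$$

The last state has at most $D\cdot B(D)$ pieces, and the bound follows. □

THEOREM 4.4. *For the instances of Theorem 4.1, every $(\min,+)$ dynamic program whose derivations have size $n^{O(1)}$ has $2^{\Omega(n/\log n)}$ states.*

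PROOF. Theorem 4.1 and Lemma 4.3 give $\lfloor n/20\rfloor\le O(\log n)\cdot(\log s+\log n)$. □
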